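\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\W}{\mathcal W}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}

\title{\textbf{A Characterization of Determinantal Polynomials of Every Degree and the Complexity of Recognizing Them}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dey and Pillai determined which quadratic polynomials have a monic determinantal representation (MDR) of some size. We study this question in every degree. We prove that a polynomial of degree $d$ has an MDR exactly when it is the determinant of a matrix of bounded size in boundedly many linear and quadratic forms, whose quadratic part is the negative of a sum of squares. The bounds depend only on $d$, and the forms are found by linear algebra. We then locate the complexity of deciding whether a Hermitian MDR exists. The problem is solvable in \textit{polynomial time} for $d\le3$, is \textit{equivalent to semidefinite feasibility} for $d=4,5$, and is \textit{NP-hard} for $d\ge6$, even for real zero polynomials. For real symmetric MDRs it is solvable in polynomial time for $d\le5$, is at least as hard as semidefinite feasibility for $d\ge6$, and is NP-hard for $d\ge12$.
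\end{abstract}

\section{Introduction}
This paper is about recognizing the real polynomials that can be written as
\[
f(x)=\det(I+x_1A_1+\dots+x_nA_n)
\]
with Hermitian or real symmetric matrices $A_i$ of unrestricted size. Such an expression is a monic determinantal representation (MDR), called an MHDR or an MSDR in the two cases. It shows that $f$ is a real zero (RZ) polynomial, meaning that $f$ has only real roots on each line through the origin. It also describes the region around the origin bounded by $f=0$ by a linear matrix inequality (LMI). Which RZ polynomials have an MDR is the first of the questions listed in \cite{NPT}.

In two variables all of them do \cite{HV}. This fails in general \cite{Br,NT}, and even the weaker assertion about regions was recently disproved \cite{OAI}. Netzer and Thom \cite{NT} showed that size $nd$ suffices for any polynomial of degree $d$ that has an MDR. Necessary conditions involving sums of squares appear in \cite{NPT,KPV}, and representations of size exactly $d$ are studied in \cite{Dey}. A polynomial with an MDR of size $d$ depends on at most $d^2$ linear forms, so in many variables it is the larger representations that matter. Kummer \cite{Ku} analyzed these for MSDRs of cubics in three variables, using the classification of spaces of matrices of rank three. Dey and Pillai \cite{DP} settled degree two in any number of variables: $x^TAx+b^Tx+1$ has an MHDR exactly when $A\preceq0$, or $\frac14bb^T-A$ is positive semidefinite of rank at most $3$. Saunderson \cite{Sa} proved that the RZ property is co-NP-hard to decide for cubics. For the existence of an MDR, we know of no earlier polynomial time test in a degree above two, and of no earlier hardness result.

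We extend the characterization of \cite{DP} to every degree (Theorem~\ref{char}). No classification of matrix spaces is needed. We also prove the results in the table below (Theorem~\ref{main}). The input is a rational polynomial of degree at most $d$ in any number of variables, and SDF is the problem of deciding exactly whether a rational LMI is feasible.
\begin{center}
\begin{tabular}{l|l}
MHDR & MSDR\\ \hline
$d\le3$: polynomial time & $d\le5$: polynomial time\\
$d=4,5$: equivalent to SDF & $d\ge6$: at least as hard as SDF\\
$d\ge6$: NP-hard & $d\ge12$: NP-hard
\end{tabular}
\end{center}
SDF is not known to be in P and is not known to be NP-hard; see \cite{Ra,PK}. The NP-hardness in the table is not inherited from the RZ property, since all our sextic instances are RZ polynomials that bound spectrahedra.

The sextics grow out of a construction in \cite[Section 4.2]{DP}, where an MDR of $1-\sum x_i^2$ is shortened by merging pairs of real rows into complex rows. A way of merging four rows into two is an orthogonal complex structure on $\R^4$. We build sextics whose MHDRs must make this choice, and for which a suitable choice exists exactly when a given Boolean formula is satisfiable.

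\section{Preliminaries}
Let $\F$ be $\R$ or $\C$. Over $\R$, the words Hermitian and unitary mean symmetric and orthogonal. All variables are real. A \textit{pencil} is a Hermitian matrix of linear forms, and a \textit{quadratic matrix form} is a Hermitian matrix of quadratic forms. We write $Q(x,x')$ for the symmetric bilinear map associated with a quadratic one. A quadratic matrix form $Q$ is a \textit{sum of squares} (SOS) if $Q=B^*B$ for a rectangular matrix $B$ of linear forms over $\F$. Equivalently, $Q=\sum x_ix_jG_{ij}$ for a block matrix $(G_{ij})\succeq0$. For rational $Q$ this is an instance of SDF.

The first lemma is standard; compare \cite{NT} and \cite{Fl}.

\begin{lemma}\label{basic}
\begin{enumerate}
\item[(a)] For a pencil $L$, the polynomial $\det(I+L)$ determines the nonzero eigenvalues of each $L(x)$, and its degree is the maximal rank of $L(x)$. In particular $\det(I+L)=1$ implies $L=0$.
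\item[(b)] If $T_0$ has maximal rank in a real vector space of matrices over $\F$, then every $T$ in the space maps $\ker T_0$ into $\im T_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), factor $\det(I+\tau L(x))$ as a polynomial in $\tau$. For (b), let $T_0w_1,\dots,T_0w_k$ be a basis of $\im T_0$. Suppose that $T_0w=0$ and $Tw\notin\im T_0$. Then the images of $w_1,\dots,w_k,w/\epsilon$ under $T_0+\epsilon T$ are independent for small $\epsilon\neq0$, a contradiction.
\end{proof}

Let $f=\det(I+L)$ have degree at most $d$, and let $E$ be the image of a value of $L$ of maximal rank. Then $\dim E\le d$, and with respect to $E\oplus E^\perp$ we have
\begin{equation}\label{border}
L=\mat{A&B^*\\B&0},\qquad f=\det(I+A-B^*B).
\end{equation}

\begin{definition}
A \textit{system} $(\ell;q)$ consists of real linear forms $\ell_1,\dots,\ell_r$ and real quadratic forms $q_1,\dots,q_s$. It is \textit{$\rho$-regular} if the $\ell_i$ are linearly independent and the restriction of $\sum c_kq_k$ to $\ker\ell$ has rank at least $\rho$ for every nonzero $c\in\R^s$.
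\end{definition}

Restricting a quadratic form to a hyperplane lowers its rank by at most $2$. So adjoining $j$ further independent linear forms to a $\rho$-regular system gives a $(\rho-2j)$-regular system.

\begin{lemma}\label{regular}
\begin{enumerate}
\item[(a)] The forms of an $s$-regular system are algebraically independent.
\item[(b)] A $3s$-regular system remains $3s$-regular on some coordinate subspace whose dimension is bounded in terms of $r$ and $s$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $x\in\ker\ell$ let $T_x$ send $c\in\R^s$ to the linear form $\sum c_kq_k(x,\cdot)$ on $\ker\ell$. Suppose that no $T_x$ is injective, and take $c\ne0$ in the kernel of one of maximal rank. By Lemma~\ref{basic}(b), all $T_xc$ lie in a space of dimension less than $s$. This contradicts regularity. Hence the Jacobian of $(\ell,q)$ has rank $r+s$ at some point.

(b) Let $\Lambda$ be the matrix of $\ell$ and $S_c$ that of $\sum c_kq_k$. The rank of $\mat{S_c&\Lambda^T\\ \Lambda&0}$ is $2r$ plus the rank of $\sum c_kq_k$ on $\ker\ell$. Its minors of order $3s+2r$ are polynomials in $c$ of degree at most $3s+2r$, so boundedly many of them span all the others. Keep the coordinates used by these minors, together with $r$ coordinates on which $\Lambda$ is invertible.
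\end{proof}

Complexity is measured in the bit model. We use the following known results.
\begin{enumerate}
\item[(F1)] A real $2\times2$ quadratic matrix form that is positive semidefinite at every point is SOS \cite{Ca}.
\item[(F2)] For first order formulas over $\R$ with a bounded number of variables and densely written rational polynomials, truth is decidable in polynomial time. One can also compute in polynomial time a finite set of points meeting every connected component of the set defined by such a formula. The coordinates of each point are rational polynomials in one real algebraic number, which is given by a polynomial and an isolating interval \cite{Co,BPR}.
\item[(F3)] A feasible rational LMI has a solution whose coordinates have absolute value at most $2^{2^N}$, where $N$ is a fixed polynomial in the input length \cite{PK}.
\item[(F4)] For a feasible rational system $Ax\ge b$ one can compute in polynomial time an integer $H>0$ such that, for all $\delta\ge0$, every solution of $Ax\ge b-\delta\mathbf 1$ is within $H\delta$ of a solution of $Ax\ge b$ in the maximum norm \cite[Theorem 10.5]{Sch}.
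\end{enumerate}

\section{Characterization of polynomials that admit MDRs}\label{secchar}
\subsection{Cores}
\begin{definition}
A \textit{core} of type $(a,b)$ in the variables $z\in\R^r$, $y\in\R^s$ is a matrix
\[
M(z,y)=\mat{I_a+A_{11}(z)-R(z)-C(y)&A_{12}(z)\\A_{21}(z)&I_b+A_{22}(z)}.
\]
Here $(A_{ij})$ is a pencil, $R$ is a quadratic matrix form, and $C(y)=\sum y_kC_k$ is a pencil that has linearly independent coefficients and takes a positive definite value. If $a=0$ then $s=0$. The core is \textit{reduced} if the matrices $A_{22}(z)$ have no common nonzero kernel vector.
\end{definition}

For a core we always write $F=\det M$, $g=\det(I+A_{22})$ and
\[
H=I+A_{11}-R-A_{12}(I+A_{22})^{-1}A_{21},\qquad\text{so that}\qquad F=g(z)\det\big(H(z)-C(y)\big).
\]
If $(\ell;q)$ is a system and $R(\ell)+C(q)=B^*B$, then a Schur complement gives the MDR
\begin{equation}\label{lift}
F(\ell,q)=\det\mat{I+A_{11}(\ell)&A_{12}(\ell)&B^*\\A_{21}(\ell)&I+A_{22}(\ell)&0\\B&0&I}.
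\end{equation}
The next lemma shows that a reduced core cannot involve a variable that is absent from its determinant.

\begin{lemma}\label{rigid}
Let $M$ be a core.
\begin{enumerate}
\item[(a)] The partial derivatives $F_{y_1},\dots,F_{y_s}$ are linearly independent over $\R[z]$.
\item[(b)] If $F$ does not depend on $z_1$, then neither do $A_{22}$ and $H$. If moreover $M$ is reduced, then $M$ does not depend on $z_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Suppose $\sum\lambda_k(z)F_{y_k}=0$. Fix $z$ near $0$, so that $g(z)\ne0$ and $H(z)\succ0$. Then $\det(H(z)-\tau C(\lambda(z)))$ is constant in $\tau$. Hence $C(\lambda(z))=0$, and so $\lambda(z)=0$.

(b) Let $C_0=C(y_0)\succ0$. The coefficient of $\tau^a$ in $F(z,-\tau y_0)$ is $g(z)\det C_0$. So $g(z_1,0,\dots,0)=1$, and $A_{22}$ does not involve $z_1$ by Lemma~\ref{basic}(a). Fix $z_2,\dots,z_r$ with $g\ne0$. Then $C_0^{-1/2}HC_0^{-1/2}$ is a Hermitian matrix polynomial in $z_1$ with constant eigenvalues. It is therefore bounded, and hence constant.

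Put $K=A_{21}(e_1)$. The vanishing of the coefficient of $z_1^2$ in $H$ gives
\[
R(e_1)+K^*(I+A_{22}(z))^{-1}K=0 .
\]
The terms of order two at $z=0$ give $K^*A_{22}(z)^2K=0$, so $A_{22}(z)K=0$ for all $z$. If $M$ is reduced, then $K=0$. The formula for $H$ now shows that $A_{11}-R$ does not involve $z_1$.
\end{proof}

\subsection{A normal form}
Call a core \textit{nondegenerate} if an identity
\begin{equation}\label{deriv}
\sum_i v_iF_{z_i}+\sum_k\lambda_k(z)F_{y_k}=0,
\end{equation}
with real constants $v_i$ and real linear forms $\lambda_k$, forces $v=0$ and $\lambda=0$. Step 1 below is the familiar device of trading forms of low rank for linear forms, as in \cite{GT,AH}.

\begin{proposition}\label{normal}
Let $d\ge1$ and let $\rho$ be a nondecreasing integer function with $\rho\ge3d^2$. There is a constant $c_0=c_0(d,\rho)$ with the following property. Every $f$ of degree at most $d$ with an MDR over $\F$ equals $F(\ell,q)$ for a reduced nondegenerate core over $\F$ and a $\rho(r)$-regular system, where
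\[
r,b\le c_0,\qquad 2a+\deg g\le d,\qquad R(\ell)+C(q)\text{ is SOS}.
\]
\end{proposition}
\begin{proof}
\textit{Step 1.} Start from \eqref{border}. Let $\ell$ be a basis of the span of the real and imaginary parts of the entries of $A$. Write
\[
B^*B=R(\ell)+\sum_{k=1}^sq_kC_k
\]
with linearly independent Hermitian matrices $C_k$ on $E$. Initially $R=0$ and $r,s\le d^2$. Put $r^+=(1+2d^2)r$. Suppose that the system is not $(\rho(r^+)+2r^+)$-regular. After an invertible linear change of the $q_k$ and the dual change of the $C_k$, the form $q_s$ has rank less than $\rho(r^+)+2r^++2r$ on $\R^n$. Enlarge $\ell$ by at most that many forms so that $q_s$ is a form in $\ell$, and absorb $q_sC_s$ into $R$. After at most $d^2$ such rounds the system is $(\rho(r^+)+2r^+)$-regular for the current $r$, which is bounded in terms of $d$ and $\rho$.

\textit{Step 2.} For $x\in\ker\ell$ we have $C(q(x))=B(x)^*B(x)\succeq0$. These matrices span the same space as the $C_k$, because the $q_k$ are linearly independent on $\ker\ell$. So a suitable sum of them is positive semidefinite with kernel $E_0=\bigcap_k\ker C_k$. Let $E_1$ be the orthogonal complement of $E_0$ in $E$. Then $C$ is supported on $E_1$ and takes a value that is positive definite there.

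For $x\in\ker\ell$ we also have $B(x)E_0=0$. Thus $B(x)|_{E_0}$ depends only on $\ell(x)$, and the spaces $B(x)E_0$ span a space $W$ of dimension at most $dr$. Put $E_2=E_0\oplus W$ and $E_3=(E_1\oplus E_2)^\perp$. With respect to $E_1\oplus E_2\oplus E_3$,
\[
L=\mat{A_{11}&A_{12}&B_1^*\\A_{21}&A_{22}&0\\B_1&0&0}.
\]
All entries of $(A_{ij})$ are forms in $\ell$, except those of the block $B_2:E_1\to W$ and its adjoint. Adjoining at most $2d^2r$ forms to $\ell$ removes this exception and leaves the system $\rho(r^+)$-regular. Then $B_1^*B_1$, which is the compression of $B^*B$ to $E_1$ minus $B_2^*B_2$, equals $R(\ell)+C(q)$ for a new $R$. Finally move the common kernel of the matrices $A_{22}$ from $E_2$ to $E_3$. This adds a quadratic matrix form in $\ell$ to $B_1^*B_1$. We now have a reduced core with $f=F(\ell,q)$ and with $R(\ell)+C(q)$ SOS.

\textit{Step 3.} Suppose that \eqref{deriv} has a nonzero solution. By Lemma~\ref{rigid}(a) we have $v\ne0$, and we may take $v=e_1$. Choose quadratic forms $p_k(z)$ with $\partial p_k/\partial z_1=\lambda_k$. The reduced core $M'(z,y)=M(z,y+p(z))$ has a determinant independent of $z_1$. So $M'$ is independent of $z_1$ by Lemma~\ref{rigid}(b). Since $M(\ell,q)=M'(\ell,q-p(\ell))$, we may pass to $M'$, replace $q$ by $q-p(\ell)$ and delete $\ell_1$. Regularity is preserved, because the quadratic forms are unchanged on the old $\ker\ell$ and the kernel has grown. Repeating this makes the core nondegenerate.

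Finally, $\ell$ and $q$ are algebraically independent by Lemma~\ref{regular}(a). So $\deg f$ is the degree of $F$ when each $y_k$ has weight two. The part of $F$ of degree $a$ in $y$ is $\pm g(z)\det C(y)\neq0$, and hence $2a+\deg g\le d$.
\end{proof}

\subsection{Recovering the forms from the polynomial}
For a subspace $U\subseteq\R^n$ define
\[
U^\circ=\{v\in\R^n:\ \partial_vf\text{ vanishes identically on }U\}.
\]
For a coordinate subspace $U$, fix a coordinate subspace $U'$ complementary to $U^\circ$, and let $\pi$ be the projection onto $U^\circ$ along $U'$. Define a system $(\ell_U;q_U)$ as follows:
\begin{itemize}
\item $\ell_U$ is a basis of the linear forms that vanish on $(U+U')^\circ$;
\item $q_U$ is a basis of the span of the forms $x\mapsto(\pi x)^T\nabla^2f(u)(\pi x)$ with $u\in U$.
\end{itemize}
For rational $f$ of fixed degree, rational bases are found in polynomial time by linear algebra.

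\begin{lemma}\label{perp}
Let $f=F(\ell,q)$ for a nondegenerate core. If $(\ell;q)$ is $3s$-regular on $U$, then
\[
U^\circ=\{v:\ \ell(v)=0\text{ and }q_k(u,v)=0\text{ for all }u\in U\text{ and all }k\}.
\]
\end{lemma}
\begin{proof}
On $U$ we have $\partial_vf=\sum\ell_i(v)F_{z_i}(\ell,q)+2\sum q_k(\cdot,v)F_{y_k}(\ell,q)$, which gives one inclusion. Now let $v\in U^\circ$. Extend $\ell|_U$ by at most $s$ independent linear forms $m_j$ on $U$ so that $2q_k(\cdot,v)=\lambda_k(\ell)+\sum_jc_{kj}m_j$ on $U$. The system $(\ell,m;q)$ is $s$-regular on $U$, so its forms may be treated as independent variables. The coefficient of $m_j$ gives $\sum_kc_{kj}F_{y_k}=0$, so all $c_{kj}$ vanish by Lemma~\ref{rigid}(a). What remains is \eqref{deriv}. Hence $\ell(v)=0$ and $\lambda=0$.
\end{proof}

\begin{theorem}\label{char}
For each $d$ there is a constant $c=c(d)$ with the following property. A polynomial $f\in\R[x_1,\dots,x_n]$ of degree at most $d$ has an MDR over $\F$ if and only if there are a coordinate subspace $U$ of dimension at most $c$ and a reduced core $M$ over $\F$ such that
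\begin{enumerate}
\item $(\ell_U;q_U)$ consists of at most $c$ forms, and they are algebraically independent;
\item $b\le c$ and $2a+\deg g\le d$;
\item $f=\det M(\ell_U,q_U)$;
\item $R(\ell_U)+C(q_U)$ is SOS.
\end{enumerate}
\end{theorem}
\begin{proof}
Conditions 3 and 4 alone give the MDR \eqref{lift}.

For the converse, let $\kappa(r)$ be a nondecreasing bound for the dimension in Lemma~\ref{regular}(b), valid for all $s\le d^2$. Put
\[
\nu(r)=r+d^2\big(r+(d^2+1)\kappa(r)\big),\qquad \rho(r)=3d^2+2\nu(r).
\]
Apply Proposition~\ref{normal} with this $\rho$, and take $U$ from Lemma~\ref{regular}(b). The system is $3s$-regular on $U$, and therefore also on $U+U'$. By Lemma~\ref{perp}, $\dim U'\le r+s\kappa(r)$, and $\ell_U$ spans the same space as the $\ell_i$ together with the forms $q_k(u,\cdot)$, $u\in U+U'$. In particular $\ell_U$ has at most $\nu(r)$ members.

Write $x'=x-\pi x\in U'$. The coordinates of $x'$ vanish on $U^\circ\supseteq(U+U')^\circ$, so they are combinations of $\ell_U$. Therefore
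\begin{equation}\label{qpi}
q_k(x)-q_k(\pi x)=2q_k(x',x)-q_k(x')\quad\text{is a quadratic form in }\ell_U(x).
\end{equation}
For $u\in U$ and $v\in U^\circ$, Lemma~\ref{perp} gives $f(u+v)=F(\ell(u),q(u)+q(v))$. The part of degree two in $v$ is $\sum_kF_{y_k}(\ell(u),q(u))\,q_k(v)$. The coefficients here are linearly independent functions of $u$, by Lemmas~\ref{regular}(a) and~\ref{rigid}(a). So $q_U$ spans the same space as the forms $q_k\circ\pi$.

By \eqref{qpi}, $q_k\circ\pi=q_k$ on $\ker\ell_U$, which has codimension at most $\nu(r)$ in $\ker\ell$. Hence $(\ell_U;q\circ\pi)$ is $3d^2$-regular, and its forms are algebraically independent. It follows that $q$ is an invertible linear transform of $q_U$ plus quadratic forms in $\ell_U$. Substituting this, and expressing $\ell$ through $\ell_U$, rewrites $M(\ell,q)$ as a reduced core in $(\ell_U,q_U)$. The type, the degree of $g$ and the form $R(\ell)+C(q)$ are unchanged. All bounds depend only on $d$.
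\end{proof}

\begin{remark}\label{small}
If a reduced core has $\deg g\le1$, then $b\le1$. Indeed, all values of $A_{22}$ have rank at most one, and two Hermitian matrices of rank one with different images have a sum of rank two.
\end{remark}

\begin{example}
For $d=2$, the cores with $a=1$ give $f=1+l-q$ with $l$ linear and $q$ a nonnegative quadratic form. This is the first alternative of \cite{DP}. For $d=3$, the theorem shows that a cubic which is not a polynomial in $c(3)$ linear forms has an MDR over $\F$ exactly when
\[
f=(1+l_1-q)(1+l_2)-|l_3|^2,
\]
where $l_1,l_2$ are real linear forms, $l_3$ is a linear form over $\F$, and $q$ is a nonnegative quadratic form.
\end{example}

\section{Polynomials of degree at most five}
The core in Theorem~\ref{char} has boundedly many coefficients, so condition 4 is the only possible source of difficulty. For $d\le5$ we have $a\le2$. The following lemma handles the one case that needs semidefinite programming.

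\begin{lemma}\label{finite}
Let $\F=\C$. Consider the reduced cores with $a=2$, $b\le1$ and $s\ge2$ that have a given determinant $F$. Their pairs $(C,R)$ form finitely many orbits under unitary conjugation.
\end{lemma}
\begin{proof}
Write $C=c_0I+\sum_{i=1}^3c_i\sigma_i$ with the Pauli matrices $\sigma_i$. Then $F(0,y)=(1-c_0)^2-\sum_{i=1}^3 c_i^2$ determines $c_0$, and it determines $(c_1,c_2,c_3)$ up to $O(3)$. Unitary conjugations induce all of $SO(3)$, so $C$ lies in one of at most two classes, as in \cite[Section 3.3]{DP}. We may thus fix $C$. The polynomial $g$ is determined by the part of $F$ of degree two in $y$.

The determinant is a quadratic form of signature $(1,3)$ on Hermitian $2\times2$ matrices. The image $P$ of $C$ contains a positive definite matrix. So its orthogonal complement $P^\perp$ for this form is negative definite, of dimension $4-s\le2$. Identify $P^\perp$ with a real subspace of $\C$ on which the form is $-|\cdot|^2$, and write $H=H_P+H_\perp$.

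The function $F/g=\det(H-C(y))$ determines $H_P$ and $\det H_\perp$. Therefore $p=gH_\perp$ is a complex polynomial for which $p\bar p$ is prescribed. Unique factorization in $\C[z]$ leaves finitely many choices of $p$, up to a constant of modulus one. If $\dim P^\perp\le1$, the constant may be taken to be $\pm1$. If $I\notin P$, the constant is fixed by $p(0)=I_\perp\ne0$. Otherwise, multiplication by the constant is a rotation of $P^\perp$ that fixes $P\ni I$ pointwise. It is then induced by a unitary conjugation that fixes $C$.

So the pairs $(C,H)$ form finitely many orbits. Finally, $A_{22}$ is absent or is a nonzero scalar form, so $R(z)=-\lim_{\tau\to\infty}\tau^{-2}H(\tau z)$ for generic $z$.
\end{proof}

\begin{algorithm}[ht]
\caption{Deciding whether $f$, of degree at most $d\le5$, has an MDR over $\F$}
Run the following for every coordinate subspace $U$ with $\dim U\le c$, and every type $(a,b)$ with $2a\le d$ and $b\le c$. Accept if any test succeeds.
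\begin{enumerate}
\item Compute $(\ell;q)=(\ell_U;q_U)$. Skip $U$ if there are more than $c$ forms.
\item Let $\Theta$ be the set of coefficient vectors of reduced cores of type $(a,b)$ that satisfy conditions 2 and 3 of Theorem~\ref{char}. For $\theta\in\Theta$ put $Q_\theta=R(\ell)+C(q)$.
\item If $a\le1$, or $\F=\R$, or $s=1$, test directly whether some $Q_\theta$ is SOS.
\item Otherwise compute points $\theta$ meeting all connected components of $\Theta$, and use SDF to test whether $Q_\theta$ is SOS at one of them.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{upper}
The existence of an MSDR for $d\le5$, and of an MHDR for $d\le3$, is decidable in polynomial time. The existence of an MHDR for $d\le5$ is decidable in polynomial time with an oracle for SDF.
\end{theorem}
\begin{proof}
If Algorithm 1 accepts, then \eqref{lift} is an MDR. Conversely, let $f$ have an MDR, and consider the subspace and the type supplied by Theorem~\ref{char}. If step 3 applies, it succeeds. If step 4 applies, then $a=2$, $s\ge2$, and $b\le1$ by Remark~\ref{small}. All cores in $\Theta$ have the same determinant, because $\ell$ and $q$ are algebraically independent. The orbits in Lemma~\ref{finite} are compact and finite in number, so $(C,R)$ stays in one orbit along each connected component of $\Theta$. Whether $Q_\theta$ is SOS is therefore constant on components, and step 4 succeeds.

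There are polynomially many $U$. Each $\Theta$ is defined by a formula of polynomial length in boundedly many variables. It remains to implement steps 3 and 4.

Suppose that $a\le1$ or $\F=\R$. By (F1), $Q_\theta$ is SOS exactly when, for every $v\in\R^a$, the symmetric matrix $S(\theta,v)$ of the form $x\mapsto v^TQ_\theta(x)v$ is positive semidefinite. This says that the coefficients of $\det(\tau I+S(\theta,v))$, as a polynomial in $\tau$, are nonnegative. They have degree $O(n)$ in boundedly many variables and can be computed by interpolation. So (F2) applies.

Suppose that $s=1$. Then $Q_\theta=R(\ell)+qC_1$ with $C_1$ definite. By trying both $q$ and $-q$ we may require $C_1\succ0$. No such $Q_\theta$ is SOS unless $q$ is bounded below on every fibre of $\ell$, and linear algebra decides this. If it is bounded below, its minimum on $\ell^{-1}(z)$ is a rational quadratic form $q_0(z)$, attained at a point that depends linearly on $z$. We have
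\[
Q_\theta=\big(R(\ell)+q_0(\ell)C_1\big)+\big(q-q_0(\ell)\big)C_1 .
\]
The last term is SOS and vanishes at the minimizing points. Thus $Q_\theta$ is SOS exactly when $R(z)+q_0(z)C_1$ is. This involves a Gram matrix of bounded size, so (F2) applies again.

Step 4 occurs only for $\F=\C$ and $d\ge4$. By (F2), the coefficients of $Q_\theta$ are rational polynomials of degree less than $D$ in a number $\alpha$. Here $\alpha$ is the only root of a rational polynomial $\varphi$ of degree $D$ in a rational interval. Introduce unknowns $m_0=1,m_1,\dots,m_{2D}$. They are the moments of a measure on that interval exactly when two rational Hankel LMIs hold \cite{KN}. Adding the linear equation that expresses $\int\varphi^2=0$ forces $m_j=\alpha^j$. So the SOS test is a rational instance of SDF.
\end{proof}

\section{From sums of squares to MDRs}
We turn to lower bounds. The first lemma forces a prescribed core to appear in every MDR, whatever its size.

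\begin{lemma}\label{transfer}
Let $C(y)$, $y\in\R^s$, be a pencil of size $a$ over $\F$ with linearly independent coefficients, and put $h=\det(I-C)$. Let $c_1,\dots,c_s$ be a basis of $\R^s$ with all $C(c_k)\succ0$. For a homogeneous quadratic map $q:\R^n\to\R^s$ and $N>4a^2(n+s)$, define
\[
\hat q=q(x)+\sum_{k=1}^s|x^{(k)}|^2c_k,\qquad x\in\R^n,\quad x^{(1)},\dots,x^{(s)}\in\R^N .
\]
Then $h(\hat q)$ has an MDR over $\F$ if and only if $C'(q)$ is SOS for some pencil $C'$ of size $a$ over $\F$ with $\det(I-C')=h$.
\end{lemma}
\begin{proof}
Any such $C'$ has $C'(c_k)\succ0$ by Lemma~\ref{basic}(a). If $C'(q)$ is SOS, then so is $C'(\hat q)$, and \eqref{lift} gives an MDR.

Conversely, take an MDR of $h(\hat q)$ in the form \eqref{border}, with $\dim E\le2a$, and put $Q=B^*B$. Choose successively unit vectors $v_k$ in the $k$-th copy of $\R^N$ such that
\[
A(v_k)=0,\qquad Q(v_k,x)=0\ \ (x\in\R^n),\qquad Q(v_k,v_j)=0\ \ (j<k).
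\]
This is possible, since there are at most $4a^2(n+s)$ real linear conditions. Define a pencil $C'$ on $E$ by $C'(c_k)=Q(v_k)\succeq0$, and extend it by zero to $E^\perp$. Evaluating \eqref{border} at $x+\sum\tau_kv_k$ gives
\begin{equation}\label{shift}
h(q(x)+y)=\det\big(I+A(x)-Q(x)-C'(y)\big)=\det\big(I+L(x)-C'(y)\big)
\end{equation}
for $x\in\R^n$ and $y=\sum\tau_k^2c_k$, and hence for all $y$. Setting $x=0$ gives $\det(I-C')=h$. So $\sum_kC'(c_k)$ has rank $a$, and $C'$ is supported on its image $E_1$. By Lemma~\ref{basic}(a), the coefficients of $C'$ are independent.

With respect to $E_1\oplus E_1^\perp$, the matrix $I+L(x)+C'(q(x))-C'(y)$ is a core in $(x,y)$. By \eqref{shift} its determinant is $h(y)$, which does not depend on $x$. Lemma~\ref{rigid}(b) gives $L_{22}=0$ and
\[
I=H=I+L_{11}+C'(q)-L_{21}^*L_{21}.
\]
The terms of degree two give $C'(q)=L_{21}^*L_{21}$.
\end{proof}

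We apply the lemma to the polynomials
\[
h_{p,k,m}(Z,T,w)=(1-T)^{k-p}\big((1-Z)(1-T)-|w|^2\big)^p,\qquad w\in\R^m,\quad k\ge p .
\]

\begin{lemma}\label{arrow}
Up to unitary conjugation, the pencils $C$ of size $p+k$ over $\F$ with $\det(I-C)=h_{p,k,m}$ are exactly
\[
C_\beta=\mat{ZI_p&\beta(w)^*\\ \beta(w)&TI_k},\qquad \beta\text{ real linear},\quad\beta(w)^*\beta(w)=|w|^2I_p .
\]
\end{lemma}
\begin{proof}
A Schur complement shows that $C_\beta$ has the stated determinant. Conversely, Lemma~\ref{basic}(a) shows that $C(1,1,0)=I$ and that $C(1,0,0)$ is a projection of rank $p$. In the corresponding blocks write $C(0,0,w)=\mat{\alpha&\beta^*\\ \beta&\gamma}$, and set $T=0$. The coefficient of $Z^p$ gives $\det(I-\gamma)=1$, so $\gamma=0$. Then $\det((1-Z)I-\alpha-\beta^*\beta)=(1-Z-|w|^2)^p$, which means $\alpha+\beta^*\beta=|w|^2I$. Comparing degrees gives $\alpha=0$.
\end{proof}

The matrix $C_\beta$ is positive definite exactly when $T>0$ and $ZT>|w|^2$. In forming $\hat q$ we use a fixed rational basis of $\R^{m+2}$ from this cone.

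The last lemma of this section is a quantitative form of Finsler's penalty argument. It lets us impose a matrix inequality on a subspace only.

\begin{lemma}\label{penalty}
Let $V$ be a rational matrix with independent columns $v_1,\dots,v_e$. Let $P$ be a rational symmetric $e\times e$ matrix, and let $\eta,\mu>0$ be rational. One can compute in polynomial time a rational symmetric matrix $\Gamma$ such that, for all real symmetric $\Omega$,
\begin{enumerate}
\item[(a)] $\Gamma+\Omega\succeq0$ implies $P+V^T\Omega V\succeq0$;
\item[(b)] $\|\Omega\|\le\mu$ and $P+V^T\Omega V\succeq\eta\diag(|\Omega v_l|^2)$ imply $\Gamma+\Omega\succeq0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write a vector as $Vc+u$ with $u\perp\im V$. Let $\Gamma$ be the matrix of the form $c^TPc+(\mu+e/\eta)|u|^2$. Taking $u=0$ gives (a). Under the hypotheses of (b), the value of $\Gamma+\Omega$ at $Vc+u$ is at least
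\[
\sum_{l=1}^e\Big(\eta c_l^2|\Omega v_l|^2-2|c_l|\,|\Omega v_l|\,|u|+|u|^2/\eta\Big)\ge0 .\qedhere
\]
\end{proof}

\section{Semidefinite feasibility and MDRs}
We first put SDF into a form suited to Lemma~\ref{transfer}. Both chains of inequalities in the proof are variants of Khachiyan's repeated squaring example; see \cite{Ra}.

\begin{lemma}\label{pairs}
From a rational LMI one can compute in polynomial time a rational symmetric matrix $\Gamma$ and disjoint pairs of its indices with the following property. The LMI is infeasible if and only if $\Gamma$ can be made positive semidefinite by real symmetric changes of the off-diagonal entries at those pairs.
\end{lemma}
\begin{proof}
\textit{Step 1.} Let the LMI be $A_0+\sum x_jA_j\succeq0$, and take $N$ from (F3). Consider the homogeneous system in $(x,t,\tau_1,\dots,\tau_N)$, with $\tau_0=t/2$:
\[
\tau_NA_0+\sum x_jA_j\succeq0,\qquad -t\le x_j\le t,\qquad \tau_i\le t,\qquad\mat{t&\tau_{i-1}\\ \tau_{i-1}&\tau_i}\succeq0 .
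\]
A nonzero solution has $t>0$ and $\tau_N>0$, and then $x/\tau_N$ solves the LMI. If the LMI is feasible, (F3) gives a solution with $t=1$ and $\tau_i=2^{-2^i}$. Write the system as one block diagonal pencil of size $k$, and let $\mathcal A$ be the orthogonal complement of its image among symmetric matrices. By separation, the LMI is infeasible exactly when $\mathcal A$ contains a positive definite matrix.

\textit{Step 2.} In $K=k^2$ variables $c_{i\alpha}$ consider the following products of two linear forms:
\[
c_{i\alpha}c_{j\beta}\ \ (i\ne j),\qquad(c_{i\alpha}+c_{1\alpha})(c_{i\beta}-c_{1\beta})\ \ (i\ne1),\qquad\Big(\sum_ic_{ii}\Big)\Big(\sum_{i,\alpha}A_{i\alpha}c_{i\alpha}\Big),
\]
where $A$ runs through a basis of $\mathcal A$. Call them $\psi_j$. Let $\Phi$ send a symmetric $K\times K$ matrix to the sum of its $k$ diagonal blocks. The first two families span $\ker\Phi$, and $\Phi$ sends a member of the third to $A$. So the $\psi_j$ span $\Phi^{-1}(\mathcal A)$. This space contains a positive definite form exactly when $\mathcal A$ does.

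In that case apply (F3) to $\sum x_j\psi_j\succeq I$ and rescale. For a polynomially bounded $N'$ and $\delta=2^{-2^{N'}}$ we get
\begin{equation}\label{margin}
\sum x_j\psi_j\ge\delta^2|c|^2\quad\text{for some $x$ with all }|x_j|\le\delta .
\end{equation}

\textit{Step 3.} Rename the variables $c_1,\dots,c_K$. Put $m=N'+1$, $\kappa=4Km$ and $t_0=1/(2\kappa)$. Take new coordinates $o$ and $b_{li}$ for $l\le K$, $i\le m$, and consider the quadratic form
\begin{align*}
\Psi={}&o^2+t_0\sum_l o\,b_{l1}+\sum_l\sum_{i<m}\Big(t_{li}(b_{li}+o)(b_{li}+b_{l,i+1})+u_{li}\,b_{li}b_{l,i+1}\Big)\\
&+\sum_lt_{lm}(b_{lm}+c_l)(b_{lm}-c_l)+\sum_jx_j\psi_j .
\end{align*}
Each of the parameters $t_{li},u_{li},x_j$ multiplies one product of two linear forms.

Suppose $\Psi\succeq0$, and put $t_{l0}=t_0$. The coefficient of $b_{li}^2$ is $t_{li}$, so $t_{li}\ge0$. If $t_{l,i-1}>0$, then the coefficient of $o\,b_{li}$ is positive, which forces $t_{li}>0$. Hence all $t_{lm}$ are positive. Setting $o$ and all $b_{li}$ to zero shows that $\sum x_j\psi_j$ is positive definite.

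Conversely, let $x$ satisfy \eqref{margin}. Put $t_{li}=-u_{li}=t_i$, where $t_i=\kappa t_{i-1}^2=2^{-2^i}/\kappa$. The terms $b_{li}b_{l,i+1}$ cancel, and the coefficient of $o\,b_{li}$ lies between $0$ and $2t_{i-1}$. Also
\[
2t_{i-1}|o\,b_{li}|\le\frac{o^2}{2Km}+\frac{t_i}2b_{li}^2,\qquad t_m\le\frac{\delta^2}2 .
\]
Therefore
\begin{equation}\label{slack}
\Psi\ge\tfrac12\Big(o^2+\sum_{l,i} t_{i-1}^2b_{li}^2+\delta^2|c|^2\Big).
\end{equation}
A parameter whose product involves $o$, $b_{li}$ or $c_l$ has absolute value at most $1$, $t_{i-1}$ or $\delta$, respectively.

\textit{Step 4.} Write $\Psi=P(\zeta)+\sum_j\theta_j\alpha_j(\zeta)\beta_j(\zeta)$, where $\zeta$ lists the coordinates and $\theta$ lists the parameters. Define $V\zeta=(\zeta,\alpha_1(\zeta),\beta_1(\zeta),\alpha_2(\zeta),\beta_2(\zeta),\dots)$, and pair the positions of $\alpha_j$ and $\beta_j$. Let the symmetric matrix $\Omega(\theta)$ have the off-diagonal entries $\theta_j/2$ at these pairs, and zeros elsewhere. Then $\Psi=P+V^T\Omega(\theta)V$.

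For the parameters just constructed, $\|\Omega\|\le1$. Moreover $|\Omega v_l|\le\sigma_l|v_l|$, where $\sigma_l$ is the bound stated after \eqref{slack} for the $l$-th coordinate of $\zeta$. Inequality \eqref{slack} says $\Psi\succeq\frac12\diag(\sigma_l^2)$. So Lemma~\ref{penalty}, with $\mu=1$ and $\eta=1/(2\max_l|v_l|^2)$, gives the required $\Gamma$. Note that $\delta$ and $t_1,\dots,t_m$ are not used in computing $\Gamma$.
\end{proof}

\begin{theorem}\label{sdfhard}
The complement of SDF reduces in polynomial time to the existence of an MHDR for quartics, and to the existence of an MSDR for sextics.
\end{theorem}
\begin{proof}
Take $\Gamma$ from Lemma~\ref{pairs}. Conjugate it by the diagonal matrix that has $i=\sqrt{-1}$ at the second index of each pair and $1$ elsewhere, and call the result $G$. The permitted changes are now purely imaginary Hermitian changes at the pairs. Choose integers $\lambda_j$ so that, for $j\ne l$, we have $\lambda_j=\lambda_l$ exactly when $\{j,l\}$ is a pair.

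If $\F=\C$, put $k=1$ and $[\gamma]=\gamma$. If $\F=\R$, put $k=2$ and let $[\gamma]$ be the real $2\times2$ matrix of multiplication by $\gamma\in\C$. With $P_j=\mat{\lambda_je_1&I_k}$ define
\[
Q(x)=\sum_{j,l}x_jx_l\,P_j^T[G_{jl}]P_l .
\]
A permitted change of $G$ does not change $Q$. So $Q$ is SOS if some permitted change is positive semidefinite.

Conversely, let $Q=B^*B$ with $B=\sum x_jB_j$. Since $B_j^*B_j=G_{jj}P_j^TP_j$, we can write $B_j=U_jP_j$. The matrix $\Delta=U_j^*U_l-[G_{jl}]$ satisfies $P_j^T\Delta P_l+P_l^T\Delta^*P_j=0$. The lower right block gives $\Delta+\Delta^*=0$, so $\Delta=[i\tau]$ with $\tau$ real, and $\Delta=0$ if $j=l$. The lower left block gives $(\lambda_l-\lambda_j)\Delta e_1=0$, so $\Delta=0$ outside the pairs. Thus $(U_j^*U_l)\succeq0$ represents a permitted change of $G$.

The lower right block of $Q$ is scalar. So $Q=C_\beta(q)$ for a rational quadratic map $q$, where $\beta(w)=w_1+iw_2$ over $\C$ and $\beta(w)=w$ over $\R$. By Lemma~\ref{arrow}, every pencil $C'$ of size $1+k$ over $\F$ with $\det(I-C')=h_{1,k,2}$ arises from $C_\beta$ by unitary conjugation and possibly complex conjugation. Both operations preserve sums of squares. By Lemma~\ref{transfer}, $h_{1,k,2}(\hat q)$ has an MDR over $\F$ exactly when $Q$ is SOS. Its degree is $2(k+1)$.
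\end{proof}

\section{NP-hardness for sextic polynomials}
\subsection{Sextics and complex structures}
Over $\C$, the pencils for $h_{1,2,4}$ are no longer finite in number up to conjugation. By Lemma~\ref{arrow} they come from real isometries $\beta:\R^4\to\C^2$. Each $\beta$ gives an orthogonal complex structure $J=\beta^{-1}i\beta$ on $\R^4$, and every such $J$ occurs.

Let $\W$ be the space of real symmetric $4n\times4n$ matrices all of whose $4\times4$ blocks are skew-symmetric. Their diagonal blocks are zero. Let $\W_J\subset\W$ consist of the matrices whose blocks commute with $J$.

Given a rational symmetric $4n\times4n$ matrix $\Gamma$, choose an integer $\gamma>\|\Gamma\|$ and put $S=(\gamma I-\Gamma)^{-1}$. For $x\in\R^n$ and $\zeta=(\zeta_1,\dots,\zeta_n)\in(\R^4)^n$ define $q=(Z,T,w)$ by
\[
Z=\zeta^TS\zeta,\qquad T=\gamma|x|^2,\qquad w=\sum_jx_j\zeta_j .
\]
Form $\hat q$ as in Lemma~\ref{transfer}, with $N$ large enough for $a=6$, and put $f_\Gamma=h_{1,2,4}(\hat q)$. This is a rational sextic, computable in polynomial time.

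\begin{proposition}\label{sextic}
\begin{enumerate}
\item[(a)] $f_\Gamma$ has an MHDR if and only if $\Gamma+\Omega\succeq0$ for some $J$ and some $\Omega\in\W_J$.
\item[(b)] $f_\Gamma^2$ has an MSDR if and only if $f_\Gamma$ has an MHDR.
\item[(c)] If $\Gamma+\Omega\succeq0$ for some $\Omega\in\W$, then $f_\Gamma$ is an RZ polynomial that bounds a spectrahedron.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) By Lemmas~\ref{transfer} and~\ref{arrow}, we must decide when $C_\beta(q)$ is SOS. Identify $\R^4$ with $\C^2$ through $\beta$, and suppose $C_\beta(q)=B^*B$. Since $Z$ involves only $\zeta$, the first column of $B$ is a real linear function $u(\zeta)$. Since $T$ involves only $x$, the other two columns form a matrix $\sum x_jW_j$. With $W=\mat{W_1&\cdots&W_n}$, the equation $C_\beta(q)=B^*B$ is equivalent to
\[
|u(\zeta)|^2=\zeta^TS\zeta,\qquad W^*u(\zeta)=\zeta,\qquad W^*W=\gamma I+\Omega,
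\]
where $\Omega$ is Hermitian with skew-Hermitian $2\times2$ blocks. As real matrices, such $\Omega$ are precisely the members of $\W_J$.

The second equation makes $W^*W$ invertible and gives $|u(\zeta)|^2\ge\zeta^*(W^*W)^{-1}\zeta$. So $S\succeq(\gamma I+\Omega)^{-1}\succ0$ as real matrices. Inverting gives $\Gamma+\Omega\succeq0$.

Conversely, if $\Gamma+\Omega\succeq0$ with $\Omega\in\W_J$, then $\gamma I+\Omega\succeq S^{-1}\succ0$. Take $W=(\gamma I+\Omega)^{1/2}$ and $u=W^{-1}\zeta$. Append zero rows to $W$, and append to $u$ real linear forms whose squares sum to $\zeta^T(S-(\gamma I+\Omega)^{-1})\zeta$. All three equations then hold.

(b) Writing an MHDR of $f_\Gamma$ in real coordinates gives an MSDR of $f_\Gamma^2$. For the converse, note that $h_{1,2,4}^2=h_{2,4,4}$. By Lemmas~\ref{transfer} and~\ref{arrow}, $C_{\beta'}(q)$ is SOS for a real $4\times2$ matrix $\beta'(w)$ with $\beta'^T\beta'=|w|^2I_2$. After an orthogonal conjugation, $\beta'(w)=\mat{w&Jw}$ with $J$ orthogonal and skew-symmetric. Then $C_{\beta'}$ is the real form of a complex pencil $C_\beta$ with structure $J$. So it is unitarily conjugate over $\C$ to $C_\beta\oplus\overline{C_\beta}$, and $C_\beta(q)$ is SOS.

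(c) Carry out the converse construction in (a) over $\R$, with $k=4$ and $\beta(w)=w$. It allows every $\Omega\in\W$, and it yields an MSDR of $h_{1,4,4}(\hat q)$. As $h_{1,4,4}=(1-T)^2h_{1,2,4}$ and $1-T$ divides $h_{1,2,4}$, this polynomial has the same complex zeros as $f_\Gamma$.
\end{proof}

Index the coordinates of $\R^4$ by $0,\dots,3$. Let $e_i\wedge e_j=e_ie_j^T-e_je_i^T$, and for skew-symmetric $\omega$ put
\[
\omega^\pm=(\omega_{01}\pm\omega_{23},\ \omega_{02}\mp\omega_{13},\ \omega_{03}\pm\omega_{12})\in\R^3 .
\]
This is the splitting $\mathfrak{so}(4)=\mathfrak{so}(3)\oplus\mathfrak{so}(3)$. On each summand the commutator is a nonzero multiple of the cross product. The orthogonal complex structures are the elements with one part zero and the other of length $2$. Consequently:
\begin{quote}
$(*)$ A family of skew-symmetric matrices commutes with a common $J$ if and only if their parts $\omega^+$ all lie on one line through $0$, or their parts $\omega^-$ do.
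\end{quote}

\subsection{The reduction}
Condition $(*)$ supplies one nonconvex equation. That a linear program with a single such equation is already hard goes back to \cite{PV,Ma}. The geometric weights in Step 1 below follow Matsui \cite{Ma}.

\begin{theorem}\label{nphard}
It is NP-hard to decide whether a sextic has an MHDR, and whether a polynomial of degree $12$ has an MSDR. This remains true for RZ polynomials that bound spectrahedra.
\end{theorem}
\begin{proof}
We reduce from 3-SAT. Let the formula have $k$ variables and exactly three literals in each clause.

\textit{Step 1: a linear program.} Take unknowns $X_i\in[0,1]$ and, for $i<j$, unknowns $Y_{ij}\in[0,1]$ with $Y_{ij}\ge X_i+X_j-1$. Give the literals the values $X_i$ and $1-X_i$, and require the values in each clause to sum to at least $1$. This system is always feasible, with $X_i=\frac12$ and $Y_{ij}=\frac14$. Define
\[
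\xi=\sum_i9^{-i}X_i,\qquad\xi'=\sum_i81^{-i}X_i+2\sum_{i<j}9^{-i-j}Y_{ij}.
\]
Both lie in $[0,1]$. A satisfying assignment, with $Y_{ij}=X_iX_j$, gives a solution with $\xi'=\xi^2$.

For any solution put $m_i=\min(X_i,1-X_i)$. Then $X_i-X_i^2\ge m_i/2$ and
\[
Y_{ij}-X_iX_j\ge\max\big(-X_iX_j,\ -(1-X_i)(1-X_j)\big)\ge-m_i .
\]
Since $\sum_{j>i}9^{-j}\le9^{-i}/8$, we get $\xi'-\xi^2\ge\frac14\sum_i81^{-i}m_i$. If all $m_i<\frac13$, then rounding $X$ satisfies every clause. So for an unsatisfiable formula every solution has
\begin{equation}\label{gap}
\xi'-\xi^2\ge81^{-k}/12 .
\end{equation}

\textit{Step 2: skew-symmetric unknowns.} Replace each unknown $X_i$ or $Y_{ij}$ by the $(0,1)$ entry of its own skew-symmetric $4\times4$ matrix. Add two more such matrices, subject to
\[
\omega=e_0\wedge(e_1+\xi e_2),\qquad\omega'=e_0\wedge(\xi e_1+\xi'e_2).
\]
Call all these matrices $\omega_1,\dots,\omega_p$, and write each scalar equation as two inequalities. Every inequality involves at most one entry of each matrix. So the system has the form
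\[
\phi_l:=b_l+2\sum_{\alpha=1}^pu_{l\alpha}^T\,\omega_\alpha\,u'_{l\alpha}\ge0
\]
with rational numbers $b_l$ and rational vectors $u_{l\alpha},u'_{l\alpha}\in\R^4$.

Let $K=e_0\wedge e_1-e_2\wedge e_3$, so that $K^+=0$. Any solution from Step 1 gives a solution with entries in $[-1,1]$, using the matrices $X_iK$ and $Y_{ij}K$. We have $\omega^\pm=(1,\xi,0)$ and $\omega'^\pm=(\xi,\xi',0)$. If the formula is satisfiable, we can take $\xi'=\xi^2$. Then $K$ and all $\omega_\alpha$ commute with a common $J$, by $(*)$.

Take $H$ from (F4) for this system, and put $\epsilon=81^{-k}/200$ and $\delta=\epsilon/H$. Suppose that some matrices commute with a common $J$ and satisfy $\phi_l\ge-\delta$ for all $l$. They are entrywise within $\epsilon$ of an exact solution. By $(*)$, the matrix $\mat{1&\xi\\ \xi&\xi'}$ of that solution is entrywise within $2\epsilon$ of a singular matrix. Hence $|\xi'-\xi^2|\le16\epsilon<81^{-k}/12$, and the formula is satisfiable by \eqref{gap}.

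\textit{Step 3: the matrix $\Gamma$.} Take $p+1$ columns $(\varepsilon_{h\alpha})_h$, $0\le\alpha\le p$, of a Sylvester Hadamard matrix of order at most $2p$, with $\varepsilon_{h0}=1$. Number the pairs $(l,h)$ as $\nu=1,\dots,e$. Let $\R^n$, $n=2p+e$, have the standard basis vectors $\mathbf a_\alpha,\mathbf a'_\alpha$ for $1\le\alpha\le p$ and $\mathbf b_\nu$ for $1\le\nu\le e$. For $\nu=(l,h)$ define
\[
v_\nu=\mathbf b_\nu\otimes(e_0+\nu e_1)+\sum_{\alpha=1}^p\varepsilon_{h\alpha}\big(\mathbf a_\alpha\otimes u_{l\alpha}+\mathbf a'_\alpha\otimes u'_{l\alpha}\big)\in\R^n\otimes\R^4 .
\]
These vectors are independent. Let $V$ have them as columns, and let $P$ be diagonal with entry $b_l+\delta$ at $\nu=(l,h)$.

Suppose that $\Omega\in\W_J$ and $P+V^T\Omega V\succeq0$. Let $\omega_\alpha$ be the block of $\Omega$ at $(\mathbf a_\alpha,\mathbf a'_\alpha)$. Average the diagonal entries of $P+V^T\Omega V$ over $h$, with $l$ fixed. The Hadamard columns are orthogonal and the diagonal blocks of $\Omega$ vanish, so the average is $\phi_l+\delta$. By Step 2, the formula is satisfiable.

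In the other direction, take any exact solution $(\omega_\alpha)$ with entries in $[-1,1]$. Let $\Omega_0\in\W$ have the blocks $\omega_\alpha$ at $(\mathbf a_\alpha,\mathbf a'_\alpha)$, their transposes in the opposite positions, and zeros elsewhere. The diagonal entries of $D=P+V^T\Omega_0V$ are $\phi_l+\delta\ge\delta$. For $\nu\ne\nu'$ add the block
\[
-\frac{D_{\nu\nu'}}{\nu'-\nu}\,K\quad\text{at }(\mathbf b_\nu,\mathbf b_{\nu'}),
\]
and call the result $\Omega\in\W$. Since $(e_0+\nu e_1)^TK(e_0+\nu'e_1)=\nu'-\nu$, this block cancels $D_{\nu\nu'}$ and affects no other entry. Hence $P+V^T\Omega V\succeq\delta I$. If the formula is satisfiable, Step 2 lets us arrange that $\Omega\in\W_J$.

From $V$ alone we can compute a rational $\mu$ that bounds $\|\Omega\|$ for all these solutions. Apply Lemma~\ref{penalty} with this $\mu$ and $\eta=\delta/(\mu^2\max_\nu|v_\nu|^2)$. For the resulting $\Gamma$, the inequality $\Gamma+\Omega\succeq0$ always has a solution in $\W$. It has a solution in some $\W_J$ exactly when the formula is satisfiable. Proposition~\ref{sextic} shows that $f_\Gamma$ and $f_\Gamma^2$ are the required instances.
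\end{proof}

Theorems~\ref{upper}, \ref{sdfhard} and~\ref{nphard} together give the classification.

\begin{theorem}\label{main}
Fix $d$, and consider rational polynomials $f$ of degree at most $d$, in any number of variables, with $f(0)=1$.
\begin{enumerate}
\item Deciding whether $f$ has an MHDR of some size is in P for $d\le3$. It is equivalent to SDF under polynomial time Turing reductions for $d=4,5$. It is NP-hard for $d\ge6$.
\item Deciding whether $f$ has an MSDR of some size is in P for $d\le5$. It is at least as hard as SDF for $d\ge6$, and it is NP-hard for $d\ge12$.
\end{enumerate}
\end{theorem}

\section{Conclusion}
In every fixed degree, the existence of an MDR comes down to linear algebra, a bounded number of real parameters, and one sum of squares condition. Polynomial time tests like that of \cite{DP} exist up to degree three in the Hermitian case and up to degree five in the symmetric case. Both limits are exact unless SDF is in P. Degree six is the first NP-hard Hermitian degree unless SDF is NP-hard under Turing reductions. From that degree on, the absence of an MHDR cannot always be certified in polynomial time, unless NP equals co-NP.

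We have not determined whether the symmetric problem is NP-hard in any of the degrees $6$ to $11$. We have not tried to make $c(d)$ small, so Algorithm 1 is not practical as it stands. The hard sextics have coefficients with polynomially many bits, and we do not claim hardness for approximate versions of the problem.

\end{document}
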